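\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reg}{\textsc{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Entanglement Path Selection and Qubit Allocation on Long Paths: Sharp Regret Exponents under End-to-End Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A repeater in a quantum data network must divide its memory between the two links that it joins. Huang, Wang and Xu posed the problem of learning this division, together with the choice among $R$ paths exposed to an attacker, when the link success probabilities are unknown and only end-to-end outcomes are seen. Their regret bound over $T$ slots, $O(T^{3/4}\sqrt{\log T})$, leaves the dependence on the number $D$ of links per path implicit. We determine how far it can be improved. For $D\ge2$, $T\ge 2R$ and capacities bounded by some $Q\ge 2D$, the minimax regret is
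\[
R\bigl(2-(R/T)^{2/D}\bigr)^{D/2}+\sqrt{RT}
\]
up to a factor polynomial in $D$ and $\log(QRT)$. Two exact limits hold as $D\to\infty$ with $Q/\log D\to\infty$ and $\log(QR)$ at most polynomial in $D$. At horizon $T=Re^{\tau\sqrt D}$ with $\tau>0$ fixed, the minimax regret per slot tends to $e^{-2\tau^2}$. At horizon $T=Ry^D$ with $y>1$ fixed, the minimax regret is within a factor $e^{o(D)}$ of $\sqrt{RT}$ if and only if $y$ is at least the golden ratio. The lower bound uses no attacks. The upper bound allows adaptive attacks and time-varying capacities, and places no limit on computation. Its main ingredient is a sharp guarantee for a rounded $\alpha$-fair allocation, which is computed from the capacities without knowledge of the link probabilities.
\end{abstract}

\section{Introduction}

\IEEEPARstart{Q}{uantum} data networks (QDNs) carry quantum information between distant processors by teleportation, which consumes an entangled pair shared by the two ends. Fiber loss limits the distance over which such a pair can be made directly, so it is assembled from short entanglement links along a path of repeaters. Each link succeeds only with some probability, and the connection is made only if all of them do. A link becomes more reliable when it is given more qubits. However, every qubit that a repeater gives to one of its links is withheld from the other.

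Huang, Wang and Xu~\cite{hwx} turned this tradeoff into an online learning problem. In each of $T$ slots, a user picks one of $R$ paths and allocates qubits along it, while an attacker disables some of the paths. The user does not know the link probabilities and does not see the outcomes of individual links. Their algorithm, EXPNeuralUCB, comes with a regret bound of $O(T^{3/4}\sqrt{\log T})$.

That bound treats the network as fixed. The number $D$ of links on a path enters only through the effective dimension of a neural tangent kernel. One might expect the true dependence on $D$ to be mild, since a path has only $D$ unknown parameters and its log success rate is a separable concave function of the allocation. A bound of $\mathrm{poly}(D)\sqrt{RT}$ is then the natural target.

In this paper we show that this target is unattainable, and we find the correct answer. It is governed by
\begin{equation}\label{eq:psi}
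\Psi=R\bigl(2-(R/T)^{2/D}\bigr)^{D/2}.
\end{equation}
Throughout, $D\ge2$, $T\ge2R$, and $Q$ is an upper bound on all memory and channel capacities. Our contributions are as follows.
\begin{itemize}
\item For $Q\ge2D$, we construct networks on which every learner has regret $\Omega(\Psi+\sqrt{RT})$, with constant capacities and no attacks. Even with at most four qubits per repeater, the worst-case regret stays linear up to horizon $Re^{\Omega(\sqrt D)}$.
\item We give an algorithm, FairDuel, that matches the first of these bounds up to a factor polynomial in $D$ and $\log(QRT)$. It tolerates adaptive attacks and adaptively changing capacities.
\item We obtain exact limits as $D\to\infty$ with $Q/\log D\to\infty$ and $\log(QR)\le D^{O(1)}$. At horizon $Re^{\tau\sqrt D}$, the minimax regret per slot tends to $e^{-2\tau^2}$. At horizon $Ry^D$ with $y>1$, square-root regret is attainable up to a factor $e^{o(D)}$ exactly when $y\ge(1+\sqrt5)/2$.
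\end{itemize}
These are worst-case statistical results for end-to-end feedback. FairDuel searches over pairs of allocations, and we do not claim that it is computationally efficient. The polynomial factors are large, so the results describe long paths rather than the two- and three-link paths simulated in~\cite{hwx}.

\section{Related Work}

\textbf{Entanglement Routing.} Shi and Qian~\cite{shi} route over multiplexed links whose success probabilities are known. Elsayed and Rizk~\cite{elsayed} study how an asymmetric repeater should split its memory. The closest work to ours is~\cite{hwx}, whose model we adopt and which builds on adversarial group linear bandits~\cite{hzx}. We know of no earlier lower bound for this model. Among later studies, Bell et al.~\cite{bell} simulate EXP3 for route selection against an attacker. Sharon and Zhang~\cite{sharon} bound the regret of path selection when the first failing link is revealed. Neither learns a qubit allocation.

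\textbf{Multi-armed Bandits.} Product rewards appear in combinatorial cascading bandits~\cite{kveton}, where individual factors are partly observed. Wang and Chen~\cite{wangchen} show that such rewards can force an exponential cost on one particular algorithm, Thompson sampling. Our lower bound applies to every algorithm. Bandit resource allocation has been studied with additive rewards and per-task feedback~\cite{lattimore,montanari}. Rajaraman et al.~\cite{rajaraman} separate a burn-in phase from a square-root learning phase for nonlinear ridge bandits. We find the same two phases for a different reward class and determine the burn-in exponent exactly.

\textbf{Techniques Used.} The $\alpha$-fair allocations are due to Mo and Walrand~\cite{mo}. Conditioning on a success to cancel a common factor is the idea behind Cox's partial likelihood~\cite{cox}, and bandits with an adversarial common factor were studied in~\cite{lykouris}. Our confidence sets and width argument follow Russo and Van Roy~\cite{russo}, and playing the most uncertain pair of plausible optima follows Saha~\cite{saha}. Path selection uses the log-barrier method of~\cite{corral}, with a bonus in the manner of~\cite{foster} and a high-probability analysis in the manner of~\cite{lee}. What is new here is the hard network, the matching guarantee for fair allocations (Lemmas~\ref{lem:scalar} and~\ref{lem:fair}), and the local probing argument (Lemma~\ref{lem:slot}).

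\section{Background}\label{sec:bg}

\subsubsection{Multiplexing and Swapping}
A link that is given $j$ qubits at each end tries $j$ channels independently. If one channel succeeds within a slot with probability $p$, the link succeeds with probability $1-(1-p)^j$. The repeaters then join adjacent links by entanglement swapping. As in~\cite{hwx}, swapping always succeeds.

\subsubsection{Standard Tools}
Besides Hoeffding's lemma and the inequalities of Ville and Pinsker, we use three known results.
\begin{itemize}
\item[(F1)] For $T\ge R\ge2$ and any learner, there is an $R$-armed Bernoulli bandit on which its expected reward is at least $\sqrt{RT}/20$ below $T$ times the best mean \cite[proof of Theorem~5.1]{auer}.
\item[(F2)] Let $\chi_1,\dots,\chi_n\in\mathbb R^d$ have norm at most $S$, let $\lambda>0$, and let $V_i=\lambda I+\sum_{j<i}\chi_j\chi_j^\top$. Then $\sum_i\min\{1,\chi_i^\top V_i^{-1}\chi_i\}\le2d\ln(1+nS^2/\lambda)$ \cite[Lemma~11]{abbasi}.
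\item[(F3)] Let $X_1,\dots,X_T\in[0,\varrho]$ be adapted, with conditional second moments at most $\varrho$. With probability at least $1-e^{-x}$, their sum exceeds the sum of their conditional means by at most $\sqrt{2T\varrho x}+\varrho x$ \cite{freedman}.
\end{itemize}

\section{System Model}

\subsection{Network Architecture}
There are $R\ge1$ candidate paths, which may overlap. Each has links $e=1,\dots,D$ and repeaters $v=1,\dots,D-1$, where repeater $v$ joins links $v$ and $v+1$. We omit the path index from link and repeater quantities. In slot $t$, repeater $v$ has $Q_v^t\in\{2,\dots,Q\}$ qubits and link $e$ has $W_e^t\in\{1,\dots,Q\}$ channels. The memories of the end nodes are absorbed into $W_1^t$ and $W_D^t$. The feasible allocations on path $r$ are
\[
\X_r^t=\{q\in\mathbb Z^D:\ 1\le q_e\le W_e^t\ \ \forall e,\quad q_v+q_{v+1}\le Q_v^t\ \ \forall v\}.
\]
Link $e$ has a fixed, unknown per-channel success probability $p_e\in[0,1]$. The success rate of an allocation is
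\[
h_r(q)=\prod_{e=1}^D\bigl(1-(1-p_e)^{q_e}\bigr).
\]

\subsection{Problem Formulation}
At the start of slot $t$, an adversary who knows the entire past chooses the capacities and a vector $a^t\in\{0,1\}^R$. The value $a^t(r)=0$ means that path $r$ is attacked. The learner sees the capacities and, using fresh randomness, selects a path $r^t$ and an allocation $q^t\in\X_{r^t}^t$. It then observes a Bernoulli outcome $Y^t$ of mean $a^t(r^t)h_{r^t}(q^t)$. It also observes $a^t(r^t)$, although our algorithm does not use this.

\textbf{Regret.} As in~\cite{hwx}, the benchmark is the best fixed path for the realized attacks and capacities, used with its best allocation in every slot:
\[
\reg(T)=\E\Bigl[\max_r\sum_{t=1}^Ta^t(r)\max_{q\in\X_r^t}h_r(q)-\sum_{t=1}^TY^t\Bigr].
\]
The minimax regret $\reg^*(T)$ is the least regret that can be guaranteed over all topologies, link probabilities and adversaries. The learner knows $R,D,Q,T$ and the topology. We write $L=\ln(DQRT)$, and $O(\cdot)$ hides only absolute constants in our bounds.

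\section{Lower Bound}\label{sec:lower}

\textbf{Hard Network.} Fix $s\in(0,1)$ and an integer $M$ with $2\le M\le Q/2$, and let $n=\lfloor D/2\rfloor$. Take $R$ paths that share only their end nodes. Odd-numbered repeaters have $M$ qubits, even-numbered repeaters have $2M$, and every link has $M$ channels. Each path thus splits into $n$ \emph{blocks}, where block $i$ consists of links $2i-1$ and $2i$ competing for $M$ qubits.

One path is chosen uniformly at random, and all links of the other paths have $p_e=0$. In each block of the chosen path, an independent fair coin selects a \emph{weak} link with $1-p_e=s^{2/M}$. All remaining links of this path have $p_e=1$.

An informed user gives almost all of a block's memory to its weak link, and the block then fails with probability about $s^2$. An uninformed user fails with probability at least $s$ per block. Until its first end-to-end success, a learner can only follow a sequence of actions fixed in advance.

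\begin{theorem}\label{thm:lower}
Let $D\ge2$, $Q\ge4$ and $T\ge2R$. For every learner, each of the following holds on some instance with constant capacities and no attacks.
\begin{itemize}
\item[(a)] For any $s$ and $M$ as above, and $\gamma=(1-s)^nT/R$,
\[
\reg(T)\ge T\bigl(1-s^{2-2/M}\bigr)^n(1-\gamma/2)-\gamma .
\]
\item[(b)] If $Q\ge2D$, then $\reg(T)\ge\Psi/6-1$.
\item[(c)] $\reg(T)\ge\sqrt{RT}/50$.
\item[(d)] If $T\le Re^{\sqrt{n/8}}$, then $\reg(T)\ge T/4-1$, with all capacities at most $4$.
\end{itemize}
\end{theorem}

\textbf{Remark:} The values $p_e\in\{0,1\}$ are only a convenience. For a fixed learner, the regret on these networks is continuous in $p$, so its supremum over $p_e\in(0,1)$ is the same.

\section{Algorithm Design}

FairDuel has one parameter $s\in(0,1)$. We set
\[
\varepsilon=(1-s^2)^{D/2},\qquad \Lambda=(1+s)^{D/2}.
\]
We drop the indices $r$ and $t$ when discussing one path in one slot, and write $h^*=\max_{q\in\X}h(q)$.

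\subsection{A Fair Starting Allocation}
To match Theorem~\ref{thm:lower}, we need an allocation that is within a factor $\Lambda$ of optimal whenever $h^*\ge\varepsilon$. It must work for every capacity profile and must not depend on $p$. Splitting each memory evenly is not enough. If three consecutive links are joined by two equal bottleneck repeaters, both outer links can nearly double their share at once. In the hard network, only half of the links can do so.

We use an $\alpha$-fair allocation instead, with $\alpha$ determined by $s$:
\begin{equation}\label{eq:alpha}
\kappa=\frac{1+s}{2s},\qquad g_0=\kappa\ln(1-s^2)-\ln(1-s),\qquad \alpha=\frac{s\ln(1/s)}{(1-s)g_0}.
\end{equation}
Lemma~\ref{lem:scalar} shows that $\alpha>1$. Let $x\in\mathbb R^D$ solve
\begin{equation}\label{eq:fair}
\min\ \sum_ex_e^{1-\alpha}\quad\text{subject to}\quad 0<x_e\le W_e,\qquad x_v+x_{v+1}\le Q_v-1,
\end{equation}
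and define $q^\circ_e=\lceil x_e\rceil$.

\subsection{Learning from Successes}
For a vector $u\in[0,1]^D$ of per-channel failure probabilities, define
\[
F_e^u(j)=\log_2(1+u_e+\dots+u_e^{j-1}),\qquad \delta_u(q,q')=\sum_e\bigl(F_e^u(q_e)-F_e^u(q'_e)\bigr).
\]
For the true vector $u^*=1-p$, we have $h(q)=2^{\delta_{u^*}(q,q')}h(q')$. Also,
\begin{equation}\label{eq:double}
0\le F_e^u(j')-F_e^u(j)\le1\qquad\text{whenever } j\le j'\le2j.
\end{equation}
The learner picks a pair $z=(q,q')$ and tosses a fair coin to decide which member to play. Conditional on a success, the coin chose the first member with probability $\pi_{u^*}(z)$, where
\[
\pi_u(z)=1/(1+2^{-\delta_u(z)}).
\]
Every success is therefore a noisy comparison of $q$ with $q'$, however rare successes are.

\subsection{FairDuel}
Each path keeps a nonempty compact confidence set $\CS\subseteq[0,1]^D$. The \emph{width} of a pair $z$ is $\max_{u\in\CS}\delta_u(z)-\min_{u\in\CS}\delta_u(z)$.

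\textbf{Arm Selection}: A pair $(q,q')\in\X^2$ is a \emph{probe} if
\[
|\delta_u(q,q')|\le5\quad\text{and}\quad\delta_u(q,q^\circ)\ge-17\qquad\text{for all }u\in\CS.
\]
An allocation is a \emph{candidate} if it maximizes $\delta_u(\cdot,q^\circ)$ over $\X$ for some $u\in\CS$. If some probe has width above $1/(4D)$, the path proposes such a probe. Otherwise, it proposes a widest pair of candidates, whose members may be equal. We denote the proposal of path $r$ in slot $t$ by $z_r^t$, and its width by $w_r^t$.

\textbf{Variable Update}: A confidence set changes only after a success on its path. Let $z_i$ be the pair in use at the $i$-th success. Let $o_i=1$ if the coin chose its first member, and $o_i=0$ otherwise. Start from $\CS_0=[0,1]^D$ and put $\beta=5DL$. After the $i$-th success, set
\begin{equation}\label{eq:conf}
\hat u_i\in\arg\min_{u\in\CS_{i-1}}\sum_{j\le i}(o_j-\pi_u(z_j))^2,\qquad
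\CS_i=\Bigl\{u\in\CS_{i-1}:\sum_{j\le i}(\pi_u(z_j)-\pi_{\hat u_i}(z_j))^2\le\beta\Bigr\}.
\end{equation}

\textbf{Group Selection}: The path is drawn from a distribution $P^t$ in the set $\mathcal P$ of distributions with all entries at least $1/T$. For a sufficiently large absolute constant $K_0$, let
\[
B=K_0D^4L^4\Lambda+DL^{3/2}\sqrt{T/R}.
\]
Put $\rho^0(r)=0$ and $\rho^t(r)=\max_{t'\le t}1/P^{t'}(r)$. Define a loss estimate and a bonus by
\[
\hat\ell^t(r)=\frac{\one\{r^t=r\}(1-Y^t)}{P^t(r)},\qquad b^t(r)=B\bigl(\rho^t(r)-\rho^{t-1}(r)\bigr).
\]
The bonus compensates a path for the learning that it misses while it is rarely selected. The update is
\begin{equation}\label{eq:omd}
P^{t+1}=\arg\min_{P\in\mathcal P}\ \langle P,\hat\ell^t-b^t\rangle+2B\,\mathcal B(P,P^t),\qquad
\mathcal B(P,P')=\sum_r\Bigl(\frac{P(r)}{P'(r)}-1-\ln\frac{P(r)}{P'(r)}\Bigr).
\end{equation}

\begin{algorithm}[t]
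\caption{FairDuel}
\begin{algorithmic}[1]
\State \textbf{Input}: $R,D,Q,T$ and $s\in(0,1)$.
\State \textbf{Initialization}: $P^1$ is uniform and every confidence set is $[0,1]^D$.
\For{$t=1,\dots,T$}
\State Observe the capacities. For each path $r$, compute $q^\circ$ from \eqref{eq:fair} and the proposal $z_r^t$.
\State Draw $r^t\sim P^t$. Play the member of $z_{r^t}^t$ chosen by a fair coin, and observe $Y^t$.
\State If $Y^t=1$, update the confidence set of path $r^t$ by \eqref{eq:conf}.
\State Compute $P^{t+1}$ by \eqref{eq:omd}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
The first two lemmas concern the starting allocation and are the source of the exact exponent. Lemma~\ref{lem:scalar} bounds what one link gains when its share is multiplied by $k$. It holds with equality at $u=s$ and $k=2$, which is the situation in the hard network. All proofs are in the Appendix.

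\begin{lemma}\label{lem:scalar}
The constants in \eqref{eq:alpha} satisfy $\kappa>1$, $g_0>0$ and $\alpha>1$. For all $u\in(0,1)$ and real $k>1$,
\[
\kappa\ln(1-u^k)-\ln(1-u)\le g_0(k/2)^\alpha .
\]
\end{lemma}

\begin{lemma}\label{lem:fair}
For all capacities, $q^\circ\in\X$. For all link probabilities,
\[
h^*\le\max\{\varepsilon,\ \Lambda h(q^\circ)\}.
\]
\end{lemma}

The next two lemmas show that polynomially many successful probes suffice to leave the starting allocation safely.

\begin{lemma}\label{lem:slot}
Let $z=(q,q')$ be a proposal with width $w$, and let $\bar h=(h(q)+h(q'))/2$. Then $|\delta_u(z)|\le5$ for all $u\in\CS$. If $u^*\in\CS$, then
\[
h^*-\bar h\le\varepsilon+\bar h\,(w+Aw^2),\qquad\text{where }A=2^{22}D^2\Lambda .
\]
\end{lemma}

\begin{lemma}\label{lem:width}
(a) With probability at least $1-1/T$, every path's true vector $u^*$ lies in its confidence set at all times. (b) On every run and for every $r$,
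\[
\sum_t\one\{r^t=r\}\,Y^t(w_r^t)^2=O(D^2L^4).
\]
\end{lemma}

The last lemma is the usual guarantee of the log-barrier method. Its negative term pays for the exploration of the benchmark path.

\begin{lemma}\label{lem:master}
Let $Z=\frac1T\sum_{t,r}\hat\ell^t(r)$. On every run and for every $r$,
\[
\sum_t\bigl(1-Y^t-\hat\ell^t(r)\bigr)\le4RBL+\frac{T}{2B}+Z-\frac B2\rho^T(r).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $D\ge2$, $Q\ge2$, $T\ge2R$ and $s\in(0,1)$. For every network and every adversary, FairDuel satisfies
\[
\reg(T)\le T(1-s^2)^{D/2}+O\Bigl(D^4L^5R(1+s)^{D/2}+DL^{5/2}\sqrt{RT}\Bigr).
\]
\end{theorem}

\textbf{Remark:} For $s=1-(R/T)^{2/D}$, both $T(1-s^2)^{D/2}$ and $R(1+s)^{D/2}$ equal $\Psi$. The first term of the bound has coefficient exactly one, which gives the exact limit in Corollary~\ref{cor:limits}(a).

\section{Impact of the Path Length}

\begin{corollary}\label{cor:minimax}
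For $D\ge2$, $Q\ge2D$ and $T\ge2R$, with $\Psi$ as in \eqref{eq:psi},
\[
\tfrac1{400}\bigl(\Psi+\sqrt{RT}\bigr)\le\reg^*(T)\le O(D^4L^5)\bigl(\Psi+\sqrt{RT}\bigr).
\]
\end{corollary}

\begin{corollary}\label{cor:limits}
Let $D\to\infty$ with $Q/\ln D\to\infty$ and with $\ln(QR)$ bounded by a polynomial in $D$.
\begin{itemize}
\item[(a)] If $\ln(T/R)/\sqrt D\to\tau\in(0,\infty)$, then $\reg^*(T)/T\to e^{-2\tau^2}$.
\item[(b)] If $(T/R)^{1/D}\to y\in(1,\infty)$, then
\[
\reg^*(T)=R\,\max\{y,\ 2-y^{-2}\}^{D/2+o(D)}.
\]
In particular, $\reg^*(T)=e^{o(D)}\sqrt{RT}$ if and only if $y\ge(1+\sqrt5)/2$.
\end{itemize}
\end{corollary}

In part (b), write $\reg^*(T)/R=(T/R)^{\omega+o(1)}$. The formula gives the following values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$y$ & $1.05$ & $1.10$ & $1.18$ & $1.30$ & $1.50$ & $\ge(1+\sqrt5)/2$\\ \hline
$\omega$ & $0.91$ & $0.84$ & $0.75$ & $0.65$ & $0.54$ & $1/2$\\ \hline
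\end{tabular}
\end{center}

\textbf{Remark:} No algorithm reaches the exponent $3/4$ of~\cite{hwx} before $T/R\approx1.18^D$. Taking $R=1$ and $y^2=7/6$ shows that any bound $C_DT^{3/4}\sqrt{\log T}$ valid for all $T\ge2$ needs $C_D\ge1.008^D$ for large $D$. This does not contradict~\cite{hwx}, whose constant may depend on the network. Since Theorem~\ref{thm:lower} uses no attacks, both corollaries remain true when the attacker is removed.

\section{Conclusion}
For capacity bounds $Q\ge2D$, we determined the minimax regret of path selection and qubit allocation under end-to-end feedback, up to a factor polynomial in $D$ and $\log(QRT)$. On long paths, the dominant cost before horizon $R((1+\sqrt5)/2)^D$ is the wait for the first successes. A suitably tuned fair allocation attains the best worst-case exponent for this wait. The exact exponent remains open when $Q$ is bounded and when all repeaters have equal memory. It is also open whether a polynomial-time algorithm attains our bound.

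\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) Use the hard network and put $u=s^{2/M}$. An optimal allocation gives $M-1$ qubits to each weak link, so $h^*=(1-s^{2-2/M})^n$ on the chosen path.

Suppose a fixed allocation gives $j$ and $j'$ qubits to the links of a block, where $j+j'\le M$. Averaged over the block's coin, the block succeeds with probability
\[
1-\tfrac12(u^j+u^{j'})\le1-u^{M/2}=1-s.
\]
By independence, any fixed path and allocation have average success rate at most $(1-s)^n/R=\gamma/T$.

Condition on the learner's randomness, and consider the actions that it takes if every outcome is a failure. These actions do not depend on the instance. Let $H_t$ be the success rate of the $t$-th of them, so that $\E H_t\le\gamma/T$. On a given instance, a success occurs before slot $t$ with probability at most $\sum_{t'<t}H_{t'}$. The expected reward in slot $t$ is thus at most $H_t+h^*\sum_{t'<t}H_{t'}$. Summing over $t$ and averaging over instances bounds the total reward by $\gamma+h^*\gamma T/2$. The benchmark is $Th^*$, which proves (a).

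(b) Take $M=D$ and choose $s$ so that $\gamma=1$. Concavity of $x\mapsto1-s^{2x}$ gives $1-s^{2-2/D}\ge(1-1/D)(1-s^2)$. Since $(1-1/D)^n\ge1/2$, part (a) yields regret at least
\[
\tfrac14T(1-s^2)^n-1=\tfrac14R(1+s)^n-1.
\]
We have $s\ge1-(R/T)^{2/D}$ and $n\ge(D-1)/2$. Hence $R(1+s)^n\ge\Psi/\sqrt2$, and (b) follows.

(c) For $R\ge2$, let every $W_e=1$ and make all links perfect except the first link of each path. This is an arbitrary Bernoulli bandit, so (F1) applies.

For $R=1$, give repeater $1$ three qubits and the other repeaters four. Let $W_1=W_2=2$, and make the other links perfect with one channel each. Put $\Delta=1/(4\sqrt T)$. In one instance, links $1$ and $2$ have failure probabilities $(\frac12,\frac12-\Delta)$. In a second instance these are swapped. The three allocations have success rates $h_0$, $\frac32h_0$ and $(\frac32-\Delta)h_0$, where $h_0=\frac14+\frac\Delta2$. The swap exchanges the last two rates.

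All rates lie in $[\frac14,\frac9{16}]$, so each slot contributes at most $\frac{16}3(h_0\Delta)^2\le\Delta^2$ to the Kullback--Leibler divergence. By Pinsker's inequality, the laws of the two histories are within total variation distance $1/4$. Averaged over the two instances, each action is therefore suboptimal with probability at least $3/8$. A suboptimal action loses at least $\Delta/4$, so the regret is at least $3\Delta T/32\ge\sqrt T/50$.

(d) Modify the hard network so that odd repeaters have three qubits, even repeaters have four, and links have two channels. Give weak links failure probability $u=(2n)^{-1/2}$. Then $h^*=(1-u^2)^n\ge1/2$. One link in each block gets a single qubit, so the block's average success rate is at most $1-u/2$. A fixed action thus has average success rate at most $e^{-\sqrt{n/8}}/R\le1/T$. The argument in (a) gives regret at least $Th^*/2-1$.
\end{proof}

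\subsection{Proof of Lemma~\ref{lem:scalar}}
\begin{proof}
Since $s<1$, we have $\kappa>1$. For $\xi>0$, define the positive functions
\[
f_0(\xi)=-\ln(1-e^{-\xi}),\qquad f_1(\xi)=-\xi f_0'(\xi)=\frac{\xi}{e^\xi-1},\qquad f_2(\xi)=-\frac{\xi f_1'(\xi)}{f_1(\xi)}=\frac{\xi}{1-e^{-\xi}}-1 .
\]
Direct calculation gives $\xi f_2'=(1+f_2)(1-f_1)$ and $(1+f_2)f_1=\xi^2/(4\sinh^2(\xi/2))\le1$. Hence $\xi f_2'\ge f_2$, and $f_2$ is strictly increasing. From $f_0\ge e^{-\xi}$ we get $f_0/f_1\ge1/(1+f_2)$. Therefore
\begin{equation}\label{eq:mono}
\xi\Bigl(\frac{f_0}{f_1}-\frac1{f_2}\Bigr)'=-1+\frac{f_0f_2}{f_1}+\frac{\xi f_2'}{f_2^2}\ \ge\ -\frac1{1+f_2}+\frac1{f_2}>0 .
\end{equation}

With $u=e^{-\xi}$, the quantity to be bounded is at most
\[
G(k)=\sup_{\xi>0}\,[f_0(\xi)-\kappa f_0(k\xi)].
\]
The $\xi$-derivative of the bracket has the sign of $\kappa-f_1(\xi)/f_1(k\xi)$. The ratio $f_1(\xi)/f_1(k\xi)$ increases from $1$ to $\infty$, with logarithmic derivative $(f_2(k\xi)-f_2(\xi))/\xi>0$. Hence there is a unique maximizer $\xi=\xi(k)$. It is smooth in $k$ and is determined by
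\begin{equation}\label{eq:stat}
f_1(\xi)=\kappa f_1(k\xi).
\end{equation}
Beyond the maximizer the bracket decreases strictly to $0$, so $G(k)>0$.

Let a dot denote differentiation with respect to $\ln k$. By stationarity in $\xi$, we have $\dot G=\kappa f_1(k\xi)=f_1(\xi)$. Differentiating \eqref{eq:stat} gives $\dot\xi/\xi=-f_2(k\xi)/(f_2(k\xi)-f_2(\xi))$. Consequently,
\[
\frac{G}{\dot G}=\frac{f_0(\xi)}{f_1(\xi)}-\frac{f_0(k\xi)}{f_1(k\xi)},\qquad
\frac{\dot G}{\ddot G}=\frac1{f_2(\xi)}-\frac1{f_2(k\xi)}>0 .
\]
By \eqref{eq:mono}, $G/\dot G\le\dot G/\ddot G$. That is, $\ln G$ is concave in $\ln k$.

At $k=2$, equation \eqref{eq:stat} reads $(e^\xi+1)/2=\kappa$, so $e^{-\xi}=s$. Thus $G(2)=g_0>0$ and $\dot G(2)/G(2)=\alpha$. The tangent to $\ln G$ at $k=2$ gives $G(k)\le g_0(k/2)^\alpha$.

Finally, $f_1\le1$ implies $G(k)\le\ln k$, so $G(k)\to0$ as $k\downarrow1$. Since $\ddot G>0$, we get $G(2)\le\dot G(2)\ln2$. Hence $\alpha\ge1/\ln2>1$.
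\end{proof}

\subsection{Proof of Lemma~\ref{lem:fair}}
\begin{proof}
The objective in \eqref{eq:fair} diverges as any $x_e\downarrow0$, so a minimizer exists. We have $1\le q_e^\circ\le W_e$ and $q_v^\circ+q_{v+1}^\circ<x_v+x_{v+1}+2\le Q_v+1$. By integrality, $q^\circ\in\X$.

The constraints are linear, so the Karush--Kuhn--Tucker conditions hold. There are multipliers $\mu_v,\nu_e\ge0$, which vanish on slack constraints, such that
\[
x_e^{-\alpha}=\nu_e+\mu_{e-1}+\mu_e\qquad(\mu_0=\mu_D=0).
\]
Fix $q\in\X$ and let $I=\{e:q_e>q_e^\circ\}$. For $e\in I$ we have $x_e<W_e$, so $\nu_e=0$.

If $\mu_v>0$, then $x_v+x_{v+1}=Q_v-1$. In that case at most one of the links $v,v+1$ lies in $I$, since otherwise $q_v+q_{v+1}\ge x_v+x_{v+1}+2>Q_v$. Moreover, $q$ gives that link at most $Q_v-1=x_v+x_{v+1}$ qubits. Therefore
\begin{align}
\sum_{e\in I}\Bigl(\frac{q_e}{q_e^\circ}\Bigr)^\alpha
&\le\sum_{e\in I}q_e^\alpha(\mu_{e-1}+\mu_e)\le\sum_v\mu_v(x_v+x_{v+1})^\alpha\nonumber\\
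&\le2^{\alpha-1}\sum_v\mu_v(x_v^\alpha+x_{v+1}^\alpha)=2^{\alpha-1}\sum_ex_e^\alpha(\mu_{e-1}+\mu_e)\le2^{\alpha-1}D.\label{eq:kkt}
\end{align}

By continuity, we may assume that all $p_e\in(0,1)$. Write $\kappa\ln h(q)-\ln h(q^\circ)$ as a sum over links. A link outside $I$ contributes at most $0$, because $\kappa>1$. For $e\in I$, apply Lemma~\ref{lem:scalar} with $u=(1-p_e)^{q_e^\circ}$ and $k=q_e/q_e^\circ$. Together with \eqref{eq:kkt}, this gives
\[
\kappa\ln h(q)-\ln h(q^\circ)\le g_0D/2=\kappa\ln\varepsilon-\ln(\varepsilon/\Lambda).
\]
Equivalently, $(h(q)/\varepsilon)^\kappa\le\Lambda h(q^\circ)/\varepsilon$. If $h(q)\ge\varepsilon$, the left side is at least $h(q)/\varepsilon$, so $h(q)\le\Lambda h(q^\circ)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slot}}
\begin{proof}
First suppose that $z$ is a probe with $w>1/(4D)$. The bound $|\delta_u(z)|\le5$ holds by definition. If $u^*\in\CS$, then $h(q^\circ)\le2^{17}h(q)\le2^{18}\bar h$. Lemma~\ref{lem:fair} and $16D^2w^2>1$ give $h^*\le\varepsilon+Aw^2\bar h$.

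Now suppose that all probes have width at most $1/(4D)$. We show that every pair of candidates has width at most $1$.

Write $j^\downarrow=\lceil j/2\rceil$, and call this operation halving. By \eqref{eq:double}, halving lowers $F_e^u$ by at most $1$. Let $m_e$ be the halved value of the largest $e$-th entry of any allocation in $\X$. Then $m_v,m_{v+1}\le\lceil(Q_v-1)/2\rceil\le Q_v/2$. So a repeater's constraint holds whenever both of its links receive at most their values $m_e$. In each allocation built below, the two entries at every repeater are either of this kind or dominated by those of a feasible allocation. No entry exceeds its channel capacity. All these allocations are therefore feasible. Indices outside $\{1,\dots,D\}$ are ignored.

Fix a candidate $c$ that is optimal for $\tilde u\in\CS$, and fix a link $e$.

\emph{Step 1.} In $c$, halve the entries $e\pm1$ and set entry $e$ to $m_e$. Optimality of $c$ gives $F_e^{\tilde u}(m_e)-F_e^{\tilde u}(c_e)\le2$. Hence
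\begin{equation}\label{eq:step1}
F_e^{\tilde u}(m_e)-F_e^{\tilde u}(j)\le3\qquad\text{for }c_e^\downarrow\le j\le m_e.
\end{equation}

\emph{Step 2.} For $j\le m_e$, let $q[j]$ be $q^\circ$ with entries $e\pm1$ halved and entry $e$ set to $j$. Since $q_e^\circ\le2m_e$, we have $\delta_u(q[m_e],q^\circ)\ge-3$ for every $u$. We claim that for $j=m_e,m_e-1,\dots,c_e^\downarrow$, the pair $(q[m_e],q[j])$ is a probe and
\[
0\le F_e^u(m_e)-F_e^u(j)\le4\qquad\text{for all }u\in\CS.
\]
This is clear for $j=m_e$. If it holds for $j+1$, then by \eqref{eq:double} the difference at $j$ is at most $5$, so the pair is a probe. Its width is then below $1$, and \eqref{eq:step1} improves the bound from $5$ to $4$. This proves the claim.

Take $j=c_e^\downarrow$. For every link $e$, the quantity $F_e^u(c_e^\downarrow)-F_e^u(m_e)$ varies by at most $1/(4D)$ over $\CS$, and
\begin{equation}\label{eq:step2}
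F_e^u(c_e)\ge F_e^u(c_e^\downarrow)\ge F_e^u(q_e^\circ)-5\qquad\text{for all }u\in\CS.
\end{equation}

\emph{Step 3.} In $q^\circ$, halve the entries $e\pm2$, set the entries $e\pm1$ to $c_{e\pm1}^\downarrow$, and set entry $e$ to $c_e$. Call the result $q^+$. Let $q^-$ be $q^+$ with entry $e$ halved. By \eqref{eq:step2}, $\delta_u(q^+,q^\circ)\ge-2-3\cdot5=-17$ on $\CS$. Also $0\le\delta_u(q^+,q^-)\le1$. So $(q^+,q^-)$ is a probe, and $F_e^u(c_e)-F_e^u(c_e^\downarrow)$ varies by at most $1/(4D)$ over $\CS$.

By Steps 2 and 3, $\sum_e(F_e^u(c_e)-F_e^u(m_e))$ varies by at most $1/2$ over $\CS$. Subtracting these sums for two candidates shows that their pair has width at most $1$.

For the proposed pair of candidates, $\delta_u(z)$ is nonnegative for some $u\in\CS$ and nonpositive for some $u\in\CS$. Hence $|\delta_u(z)|\le w\le1$ on $\CS$. If $u^*\in\CS$, let $q^*$ be a candidate that is optimal for $u^*$, so that $h(q^*)=h^*$. The pair $(q^*,q)$ has width at most $w$, and $\delta_u(q^*,q)\le0$ for some $u\in\CS$. Thus $h^*\le2^wh(q)\le(1+w)h(q)$. The same holds for $q'$, so $h^*-\bar h\le w\bar h$.
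\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}
\begin{proof}
(a) Let $\mathcal F_t$ contain the history before slot $t$ and the adversary's choices in slot $t$. Fix a path $r$ and a vector $u$. Put $\Delta_j=\pi_u(z_j)-\pi_{u^*}(z_j)$ and $\zeta_j=o_j-\pi_{u^*}(z_j)$, and let
\[
J_i(u)=\sum_{j\le i}\bigl(2\Delta_j\zeta_j-\Delta_j^2/2\bigr).
\]
Conditional on $\mathcal F_t$ and on a success on path $r$ in slot $t$, the new $\zeta_j$ has mean zero and lies in an interval of length one. By Hoeffding's lemma, $\exp J_i(u)$ is a supermartingale in $t$, where $i$ counts the successes on path $r$ so far.

We have $0\le\partial F_e^u(j)/\partial u_e\le Q/\ln2$, so $|\pi_u(z)-\pi_{u'}(z)|\le DQ\|u-u'\|_\infty$. Hence a grid of $(DQT)^D$ points approximates every $\pi_u$ uniformly within $1/T$. Moving $u$ to the grid changes $J_i(u)$ by at most $3$. Apply Ville's inequality with a union bound over the grid and the paths. With probability at least $1-1/T$, we get $J_i(u)\le(D+1)L+3$ for all paths, all $i$ and all $u$.

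On this event, suppose that $u^*\in\CS_{i-1}$. For $u=\hat u_i$, the least-squares property gives $\sum_{j\le i}\Delta_j^2\le2\sum_{j\le i}\Delta_j\zeta_j$. Hence
\[
\sum_{j\le i}\Delta_j^2\le2J_i(\hat u_i)\le2(D+1)L+6\le\beta,
\]
where we used $D\ge2$ and $L\ge2$. Thus $u^*\in\CS_i$, and (a) follows by induction.

(b) We first approximate $\delta_u$ by a linear function of low dimension. For $u_e=e^{-\lambda}\in(0,1)$, the function $F_e^u(j)=\log_2\frac{1-e^{-\lambda j}}{1-e^{-\lambda}}$ is analytic on $\operatorname{Re}j>0$. Its derivative has modulus
\[
\frac{\lambda}{|e^{\lambda j}-1|\ln2}\le\frac1{\operatorname{Re}j\cdot\ln2}.
\]
For an integer $l\in[0,\log_2Q]$, consider the disc with center $j_l=\frac32\cdot2^l$ and radius $2^l$. On this disc, $|F_e^u(j)-F_e^u(j_l)|\le3$. Expand $F_e^u$ in powers of $(j-j_l)/2^l$. By Cauchy's estimate, the nonconstant coefficients have modulus at most $3$. The constant coefficient lies in $[0,\log_2(2Q)]$.

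For $j\in[2^l,2^{l+1})$, the expansion variable has modulus at most $1/2$. Truncating after degree $\lceil\log_2(6DT)\rceil$ therefore leaves an error of at most $1/(2DT)$. The cases $u_e\in\{0,1\}$ follow by taking limits of the bounded coefficients. Collecting all links, intervals and degrees, we obtain vectors $\theta_u,\chi(z)\in\mathbb R^d$ with
\[
|\delta_u(z)-\langle\theta_u,\chi(z)\rangle|\le1/T,\qquad d=O(DL^2),\qquad\|\theta_u\|,\|\chi(z)\|\le S=O(L\sqrt d).
\]

Let $w_i$ be the width of $z_i$ when it was proposed, attained by $u,u'\in\CS_{i-1}$. By \eqref{eq:conf}, $\sum_{j<i}(\pi_u(z_j)-\pi_{u'}(z_j))^2\le4\beta$. The confidence sets are nested, so Lemma~\ref{lem:slot} gives $|\delta_u(z_j)|,|\delta_{u'}(z_j)|\le5$ for all $j\le i$. On $[-5,5]$, the map $\delta\mapsto1/(1+2^{-\delta})$ has slope at least $1/50$. Thus
\[
\sum_{j<i}(\delta_u(z_j)-\delta_{u'}(z_j))^2\le10^4\beta .
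\]
Put $V_i=S^{-2}I+\sum_{j<i}\chi(z_j)\chi(z_j)^\top$. The last two displays give $\|\theta_u-\theta_{u'}\|_{V_i}^2=O(\beta)$. By the Cauchy--Schwarz inequality and $w_i\le10$,
\[
w_i^2\le O(\beta)\min\bigl\{1,\|\chi(z_i)\|^2_{V_i^{-1}}\bigr\}+8/T^2 .
\]
Now (F2) gives $\sum_iw_i^2=O(\beta d\ln(1+TS^4))=O(D^2L^4)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:master}}
\begin{proof}
If $b^t(r)>0$, then $P^t(r)=1/\rho^t(r)$ and $P^t(r)b^t(r)=B(1-\rho^{t-1}(r)/\rho^t(r))$. Since $1\le\rho^t(r)\le T$ for $t\ge1$, it follows that
\begin{equation}\label{eq:bonus}
0\le P^t(r)b^t(r)\le B,\qquad\sum_tP^t(r)b^t(r)\le B(1+\ln T)\le BL .
\end{equation}
Let $g^t=(\hat\ell^t-b^t)/(2B)$. Put $y_r=P^t(r)g^t(r)\ge-1/2$ and $x_r=P^{t+1}(r)/P^t(r)$. For $U\in\mathcal P$, the first-order optimality condition for \eqref{eq:omd} gives
\[
\langle P^t-U,g^t\rangle\le\mathcal B(U,P^t)-\mathcal B(U,P^{t+1})+\sum_r\bigl(y_r(1-x_r)-x_r+1+\ln x_r\bigr).
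\]
Maximizing over $x_r>0$ bounds each summand by $y_r-\ln(1+y_r)\le y_r^2$. Also $\mathcal B(U,P^1)\le R\ln T$. Sum over $t$, and use \eqref{eq:bonus} and $(\hat\ell-b)^2\le\hat\ell^2+b^2$, to get
\[
\sum_t\langle P^t-U,\hat\ell^t-b^t\rangle\le2BR\ln T+\frac{T+RB^2L}{2B}.
\]
Let $U$ put mass $1/T$ on every path and the remaining mass on $r$. Then $U(r)\ge1/2$, because $T\ge2R$. The lemma follows on substituting
\begin{align*}
\langle P^t,\hat\ell^t\rangle&=1-Y^t, & \sum_t\langle P^t,b^t\rangle&\le RBL,\\
\sum_t\langle U,\hat\ell^t\rangle&\le\sum_t\hat\ell^t(r)+Z, & \sum_t\langle U,b^t\rangle&\ge\frac B2\rho^T(r).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\bar h_r^t$ be the average success rate of the two members of $z_r^t$, and let $\bar Y_r^t=a^t(r)\bar h_r^t$. The quantities $P^t$, $w_r^t$ and $\bar Y_r^t$ are $\mathcal F_t$-measurable, and $\E[\hat\ell^t(r)\mid\mathcal F_t]=1-\bar Y_r^t$. In particular, $\E Z\le R$. We use the event of Lemma~\ref{lem:width}(a) and two further events, each of probability at least $1-1/T$.

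First, let $X_t=\one\{r^t=r\}Y^t(w_r^t)^2/100\in[0,1]$. Then $\E[e^{-X_t}\mid\mathcal F_t]\le\exp(-\E[X_t\mid\mathcal F_t]/2)$. By Markov's inequality, $\sum_t\E[X_t\mid\mathcal F_t]\le2\sum_tX_t+2L$ except with probability $e^{-L}$. Lemma~\ref{lem:width}(b) and a union bound give, for some deterministic $\Gamma=\Theta(D^2L^4)$ and all $r$,
\begin{equation}\label{eq:e1}
\sum_tP^t(r)\bar Y_r^t(w_r^t)^2\le\Gamma,\qquad\text{and hence}\qquad\sum_t\bar Y_r^t(w_r^t)^2\le\rho^T(r)\Gamma .
\end{equation}

Second, apply (F3) with $x=3L$ to $\hat\ell^t(r)\one\{1/P^t(r)\le\varrho\}$, for every $r$ and every $\varrho\in\{1,2,4,\dots\}$ below $2T$. After a union bound, choose $\varrho\in[\rho^T(r),2\rho^T(r))$. This gives, for all $r$,
\begin{equation}\label{eq:e2}
\sum_t\bigl(\hat\ell^t(r)-1+\bar Y_r^t\bigr)\le O\Bigl(\sqrt{T\rho^T(r)L}+\rho^T(r)L\Bigr).
\end{equation}

Assume that all three events hold. Fix any $r$ and write $\rho=\rho^T(r)$. By Lemma~\ref{lem:slot}, \eqref{eq:e1} and the Cauchy--Schwarz inequality,
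\[
\sum_t\Bigl(a^t(r)\max_{q\in\X_r^t}h_r(q)-\bar Y_r^t\Bigr)\le\varepsilon T+\sqrt{T\rho\Gamma}+A\Gamma\rho .
\]
Adding \eqref{eq:e2} and Lemma~\ref{lem:master}, we obtain
\[
\sum_t\Bigl(a^t(r)\max_{q\in\X_r^t}h_r(q)-Y^t\Bigr)\le\varepsilon T+O\bigl(\sqrt{T\rho\Gamma}+A\Gamma\rho\bigr)-\frac{B\rho}2+4RBL+\frac T{2B}+Z .
\]
The hidden constants do not depend on $K_0$, and $A\Gamma=O(D^4L^4\Lambda)$. For large $K_0$, the term $O(A\Gamma\rho)$ is therefore at most $B\rho/4$. Also $O(\sqrt{T\rho\Gamma})-B\rho/4\le O(T\Gamma/B)$. So the right side is at most $\varepsilon T+O(T\Gamma/B+RBL)+Z$, simultaneously for all $r$.

The three events fail with total probability at most $3/T$, which adds at most $3$ to the regret. Since $Z\ge0$ and $\E Z\le R$, substituting the value of $B$ proves the theorem.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:minimax} and~\ref{cor:limits}}
\begin{proof}
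For Corollary~\ref{cor:minimax}, the upper bound is Theorem~\ref{thm:upper} with $s=1-(R/T)^{2/D}$. Theorem~\ref{thm:lower}(c) gives $1\le\sqrt{RT}\le50\,\reg^*(T)$. Part (b) then gives $\Psi\le6(\reg^*(T)+1)\le306\,\reg^*(T)$. Adding these proves the lower bound.

For Corollary~\ref{cor:limits}, note that $L$ is at most polynomial in $D$ in both parts. We use Theorem~\ref{thm:lower}(a) with $M=\lfloor Q/2\rfloor$, so that $M/\ln D\to\infty$.

(a) Let $s=2\tau'/\sqrt D$ for a constant $\tau'>0$. Since $s^{-2/M}\to1$, both $(1-s^2)^{D/2}$ and $(1-s^{2-2/M})^n$ tend to $e^{-2\tau'^2}$. If $\tau'<\tau$, then $(1+s)^{D/2}\le e^{\tau'\sqrt D}$, so the $O(\cdot)$ term in Theorem~\ref{thm:upper} is $o(T)$. If $\tau'>\tau$, then $\gamma\le e^{-sn}T/R\to0$ in Theorem~\ref{thm:lower}(a). Letting $\tau'$ tend to $\tau$ from each side proves the limit.

(b) We have $\Psi=R(2-y^{-2})^{D/2+o(D)}$ and $\sqrt{RT}=Ry^{D/2+o(D)}$. Theorem~\ref{thm:upper} with $s=1-(R/T)^{2/D}$ gives the upper bound. For the lower bound, choose $s$ so that $\gamma=1$. Then $s\to1-y^{-2}$, and Theorem~\ref{thm:lower}(a) gives
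\[
\reg^*(T)\ge\frac R2\Bigl(\frac{1-s^{2-2/M}}{1-s}\Bigr)^n-1=R(2-y^{-2})^{D/2+o(D)}.
\]
Theorem~\ref{thm:lower}(c) supplies the other term. Finally,
\[
y-(2-y^{-2})=(y-1)(y^2-y-1)/y^2 .
\]
For $y>1$, this is nonnegative exactly when $y\ge(1+\sqrt5)/2$.
\end{proof}

\end{document}
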